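\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[all]{xy}
\usepackage{hyperref}

\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hK}{\hat{K}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intr}{int}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Black Holes of Ignorance:\\ Collapse of One-Variable Operators in S4 Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine proved that in ${\bf S4}$ all orders of ignorance from the second on coincide. One may try to avoid this `black hole' by keeping the logic and redefining ignorance. We show that no algorithm can tell which definitions succeed. For a formula $O(p)$ in a single variable, built from Boolean connectives and Fitchean ignorance, it is undecidable whether the sequence $p,Op,OOp,\dots$ is eventually constant up to equivalence, and also whether it has finitely many non-equivalent members. This holds in every normal logic between ${\bf K4}$ and ${\bf S4.2}$, and over the class of transitive quasi-filters. In ${\bf S4}$ it holds even for operators that imply ignorance whether, treat $p$ and $\neg p$ alike, and coincide with ignorance whether in ${\bf S5}$. In each normal extension of ${\bf S4.3}$, by contrast, both problems are decidable. As applications, Kuratowski's finiteness question is undecidable for a single operation built from closure, complement and intersection on the real line, and so is the bounded stabilization of a repeated public announcement over ${\bf S4}$ models with one agent and one variable.
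\end{abstract}

\section{Introduction}

Ignorance comes in orders. An agent may be ignorant whether $p$, written $\nabla p$, ignorant whether she is ignorant whether $p$, and so on. Fine~\cite{Fine2018} showed that if knowledge obeys ${\bf S4}$, then this hierarchy stops at its second level: $\nabla\nabla\nabla p$ is equivalent to $\nabla\nabla p$. This collapse is known as the \emph{black hole} of ignorance, and it has been regarded as a defect of the analysis~\cite{Bonzio}. Fan~\cite{Fan2023} asks how it can be avoided. With that question in view, he develops under neighborhood semantics the joint logic of $\nabla$ and of Fitchean ignorance $\bullet$, where $\bullet p$ says that $p$ is an unknown truth.

One way out is to weaken the logic. Another is to keep ${\bf S4}$ and use a different notion of ignorance, and Fan's language already contains notions that escape. For instance, $p\land\Diamond{\bullet\neg}p$ is a strengthening of $\bullet p$ whose iterates are pairwise non-equivalent in ${\bf S4}$. In topological terms this is Hausdorff's residue operation, and the example goes back to Kuratowski~\cite{Kuratowski}; see~\cite[Sec.~4]{Sherman}. So some definable operators satisfy a version of Fine's theorem and others do not, and one would like a criterion that separates them.

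There are reasons to expect one. The logic ${\bf S4}$ is decidable. Closure and complement generate only $14$ operations~\cite{Kuratowski}, and closure, interior, intersection and union generate only $35$ unary ones~\cite{Sherman}. In intuitionistic logic, the iterates of every formula in a chosen variable are eventually periodic, by Ruitenburg's theorem~\cite{Ruitenburg}. Ghilardi and Santocanale~\cite{GS} proposed studying periodicity in modal logics. Litak~\cite[Thm.~4]{Litak} observed that, when side variables are allowed, \emph{all} formulas have eventually periodic iterates in a normal extension of ${\bf K4}$ just in case the logic is locally finite. This leaves the question of \emph{which} formulas do so in ${\bf S4}$.

We prove that there is no effective criterion, even with one agent, one variable and no side variables (Thm.~\ref{thm.main}). Undecidability persists up to ${\bf S4.2}$, the logic of knowledge studied in~\cite{Stalnaker}, and disappears at ${\bf S4.3}$ (Thm.~\ref{thm.linear}). It also persists in ${\bf S4}$ for operators that imply $\nabla$ or $\bullet$ and agree with it for a fully introspective agent (Thm.~\ref{thm.forms}).

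Iteration is a familiar source of undecidability. Kari~\cite{Kari} proved it for the nilpotency of cellular automata, and Miller and Moss~\cite{MM} for satisfiability in languages with an operator for iterated announcements. Our setting has two particular obstacles. First, a collapse must hold under every valuation, so we cannot prescribe an initial configuration. We meet this with Hooper's theorem on immortal machines~\cite{Hooper}, as was done for Datalog boundedness in~\cite{HKMV}. Second, each state carries just one bit, and along a chain in a transitive frame each boxed formula changes its value at most once. So the states of a chain cannot consult their neighbors as the cells of an automaton do. Instead, we store a whole computation in the shape of the frame, using two-point clusters as pointers. Each application of our operator checks finitely many equations between pointers and then removes a layer, in the manner of Hausdorff's residue.

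Sec.~\ref{sec.syntax} fixes the language and the decision problems. Sec.~\ref{sec.pointers} shows how one variable can encode pointers, and Sec.~\ref{sec.undec} proves undecidability. Sec.~\ref{sec.linear} treats the extensions of ${\bf S4.3}$. Sec.~\ref{sec.updating} applies the construction to public announcements, and Sec.~\ref{sec.conclusion} lists what remains open.

\section{Syntax and Neighborhood Semantics}\label{sec.syntax}

We use the language and semantics of~\cite{Fan2023}. One propositional variable $p$ will suffice.

\begin{definition}[Language and semantics]
The language $\mathcal{L}(\nabla,\bullet)$ is given by
\[\phi::=p\mid\neg\phi\mid\phi\land\phi\mid\nabla\phi\mid\bullet\phi,\]
and $\mathcal{L}(\bullet)$ is its $\nabla$-free fragment. A \emph{frame} is a pair $\lr{S,N}$ with $S\neq\emptyset$ and $N:S\to\mathcal{P}(\mathcal{P}(S))$. A \emph{model} $\M$ adds a set $X\subseteq S$ interpreting $p$. Writing $\phi^\M$ for the truth set of $\phi$, the modal clauses are
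\[
\begin{array}{lll}
\M,s\vDash\nabla\phi&\iff&\phi^\M\notin N(s)\text{ and }S\setminus\phi^\M\notin N(s),\\
\M,s\vDash\bullet\phi&\iff&s\in\phi^\M\text{ and }\phi^\M\notin N(s).
\end{array}
\]
When the frame is fixed, we write $\phi(X)$ for $\phi^\M$. In a normal modal logic, $\nabla\phi$ abbreviates $\neg\Box\phi\land\neg\Box\neg\phi$, and $\bullet\phi$ abbreviates $\phi\land\neg\Box\phi$.
\end{definition}

\begin{definition}[Neighborhood properties]
A frame has one of the following properties if the condition holds for all $s\in S$ and $Y,Z\subseteq S$.
\begin{itemize}
\item[$(i)$] If $Y,Z\in N(s)$, then $Y\cap Z\in N(s)$.
\item[$(s)$] If $Y\in N(s)$ and $Y\subseteq Z$, then $Z\in N(s)$.
\item[$(4)$] If $Y\in N(s)$, then $\{u\mid Y\in N(u)\}\in N(s)$.
\item[$(n)$] $S\in N(s)$.
\item[$(t)$] If $Y\in N(s)$, then $s\in Y$.
\end{itemize}
A \emph{transitive quasi-filter} is a frame with $(i)$, $(s)$ and $(4)$.
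\end{definition}

A relational frame $\lr{S,R}$ is identified with the frame in which $N(s)=\{Y\mid R(s)\subseteq Y\}$, and we say that $s$ \emph{sees} $u$ if $sRu$. Transitive relational frames are transitive quasi-filters. The frames with all five properties are the topological spaces, with $N(s)$ the neighborhood filter of $s$, and their logic is ${\bf S4}$. We refer to~\cite{CZ} for the standard completeness and decidability results on ${\bf K4}$, ${\bf S4}$, ${\bf S4.2}$, ${\bf S4.3}$ and ${\bf S5}$.

\begin{definition}[Black holes]
An \emph{operator} is a formula $O$ of $\mathcal{L}(\nabla,\bullet)$, and $O\phi$ is the result of substituting $\phi$ for $p$ in $O$. Its \emph{orders} are $O^0p=p$ and $O^{n+1}p=O(O^np)$. In a given logic, or over a given class of frames,
\begin{itemize}
\item $O$ \emph{has a black hole} if $O^{n+1}p\lra O^np$ is valid for some $n$;
\item $O$ \emph{has a finite hierarchy} if its orders fall into finitely many equivalence classes.
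\end{itemize}
\end{definition}

A black hole implies a finite hierarchy. The truth set of $O^np$ is $O^n(X)$, the result of applying the map $Y\mapsto O(Y)$ to $X$ $n$ times.

Fitchean ignorance defines a factive modality and its dual:
\[K\phi:=\phi\land{\neg\bullet}\phi,\qquad\hK\phi:=\neg K\neg\phi.\]
They express the operations $\intr Y=\{s\in Y\mid Y\in N(s)\}$ and $\cl Y=S\setminus\intr(S\setminus Y)$. In a topological space these are the usual interior and closure, and $K$ is $\Box$. In any frame, we call $U$ \emph{open} if $\intr U=U$. The next lemma allows us to argue topologically in all transitive quasi-filters.

\begin{lemma}[Locality]\label{lem.local}
Let $\lr{S,N}$ be a transitive quasi-filter.
\begin{itemize}
\item[(a)] Every set $\intr Y$ is open, and so is the intersection of two open sets.
\item[(b)] Let $U$ be open and nonempty. Then $\intr$, restricted to subsets of $U$, is the interior operation of a topology on $U$. If $\phi$ is built from $p$ by Boolean connectives and $K$, then $\phi(X)\cap U$ equals $\phi(X\cap U)$ computed in the space $U$.
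\end{itemize}
\end{lemma}

\begin{proof}
Clearly $\intr Y\subseteq Y$, and $(i)$ and $(s)$ give $\intr(Y\cap Z)=\intr Y\cap\intr Z$. Let $s\in\intr Y$. Then $Y\in N(s)$, and by $(4)$ also $\{u\mid Y\in N(u)\}\in N(s)$. The intersection of these two sets is $\intr Y$, so $\intr Y\in N(s)$ by $(i)$. Thus $\intr\intr Y=\intr Y$. This proves (a), and together with $\intr U=U$ it gives the axioms for an interior operation on $U$. The last claim follows by induction on $\phi$, using $\intr Y\cap U=\intr(Y\cap U)$.
\end{proof}

In a topological space, (b) applies to every formula, since there $\nabla\phi$ is equivalent to $\hK\phi\land\hK\neg\phi$, and $\bullet\phi$ to $\phi\land\neg K\phi$.

\section{Pointers in One Variable}\label{sec.pointers}

In this section we define two operations on closed sets. In the intended models, $\sigma$ advances one position along a line, and $\pi$ follows a pointer to a later position.

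\begin{definition}\label{def.ops}
Given a topological space and subsets $X$ and $D$, put
\[
\begin{array}{ll}
BD=\cl(D\setminus X),&\qquad ED=\cl\big(BD\setminus\cl(BD\cap X)\big),\\[2pt]
\sigma D=\cl(ED\cap X),&\qquad\pi D=\sigma D\cap\cl(BD\setminus ED).
\end{array}
\]
We use the same letters for the corresponding operations on formulas:
\[
\begin{array}{ll}
B\delta=\hK(\delta\land\neg p),&\qquad E\delta=\hK\big(B\delta\land\neg\hK(B\delta\land p)\big),\\[2pt]
\sigma\delta=\hK(E\delta\land p),&\qquad\pi\delta=\sigma\delta\land\hK(B\delta\land\neg E\delta).
\end{array}
\]
A \emph{word} is a composite of $\sigma$ and $\pi$, applied from right to left.
\end{definition}

The following is all we shall need to know about these operations in arbitrary spaces.

\begin{lemma}\label{lem.ops}
Let $D$ be closed.
\begin{itemize}
\item[(a)] $\pi D\subseteq\sigma D\subseteq ED\subseteq BD\subseteq D$, and all these sets are closed.
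\item[(b)] Let $Z\supseteq D$ be closed, and let $X'\subseteq Z$ satisfy $X'\cap D=X\cap D$. The value of a word at $D$ is unchanged if it is computed in the subspace $Z$ with $X'$ in place of $X$.
\item[(c)] $\cl(X\cap\sigma D)=\sigma D$.
\item[(d)] $\sigma D$ is nowhere dense. If $D\neq\emptyset$, then $\sigma D\neq D$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) holds because the closure of a subset of a closed set stays in that set.

For (b), note that in Def.~\ref{def.ops} only subsets of $D$ are intersected with $X$ or its complement. Moreover, closure is applied only to subsets of $D$, and their closures in $Z$ and in the whole space agree. This proves the claim for $\sigma$ and $\pi$, and by (a) it extends to all words.

For (c), we have $ED\cap X\subseteq X\cap\sigma D\subseteq\sigma D$. Now take closures.

For (d), let $A=BD\setminus\cl(BD\cap X)$. By (a), $\sigma D\subseteq ED=\cl A$ and $\sigma D\subseteq\cl(BD\cap X)$. Hence $\sigma D\subseteq\cl A\setminus A$. Every nonempty open subset of $\cl A$ meets $A$, so the closed set $\sigma D$ has empty interior. If $A=\emptyset$, then $\sigma D=\emptyset$. Otherwise $A$ is a nonempty subset of $D\setminus\sigma D$.
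\end{proof}

\begin{definition}[Pointer models]
Let $f:\mathbb{N}\to\mathbb{N}\cup\{\infty\}$ satisfy $f(t)>t$ for all $t$. The \emph{pointer model} $\M_f$ has a state $z$ and, for each $t\in\mathbb{N}$, four states $u_t,v_t,c_t,c'_t$ of \emph{index} $t$. Its relation is the least preorder containing the arrows
\[u_0\to z,\qquad v_t\to u_t,\qquad u_{t+1}\to v_t,\qquad c_t\to u_t,\qquad c_t\to c'_t\to c_t,\]
and $u_{f(t)}\to c_t$ whenever $f(t)<\infty$. The variable $p$ is true on $X_f=\{u_t,c_t\mid t\in\mathbb{N}\}$.
\end{definition}

The beginning of such a model is shown below. The dashed arrow records that $f(0)=2$.
\[
\xymatrix@C-8pt{
&c_0,c'_0\ar[d]&&c_1,c'_1\ar[d]&&c_2,c'_2\ar[d]&\\
z&u_0\ar[l]&v_0\ar[l]&u_1\ar[l]&v_1\ar[l]&u_2\ar[l]\ar@{-->}[ullll]&\cdots\ar[l]}
\]
Every state sees $z$, so the underlying \emph{pointer frame} validates ${\bf S4.2}$. Since $z$ sees only itself and $z\notin X_f$, the set $X_f$ is nowhere dense.

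\begin{proposition}\label{prop.pointer}
In $\M_f$, let $D_t$ be the set of states of index at least $t$, and let $D_\infty=\emptyset$. Then $\cl X_f=D_0$, and for all $t\in\mathbb{N}$,
\[\sigma D_t=D_{t+1},\qquad\pi D_t=D_{f(t)}.\]
Also $\sigma D_\infty=\pi D_\infty=D_\infty$.
\end{proposition}

\begin{proof}
The closure of a set consists of the states that see one of its members. No arrow increases the index, and every arrow leaving $u_t$ goes to $z$ or to a smaller index. Hence
\[\cl\{u_t\}=D_t,\qquad\cl\{v_t\}=\{v_t\}\cup D_{t+1},\]
\[\cl\{c_t\}=\cl\{c'_t\}=\{c_t,c'_t\}\cup D_{f(t)}.\]
In particular $\cl X_f=D_0$. We now compute in turn
\[
\begin{array}{rcl}
BD_t&=&\{v_t,c_t,c'_t\}\cup D_{t+1},\\
\cl(BD_t\cap X_f)&=&\{c_t,c'_t\}\cup D_{t+1},\\
ED_t&=&\cl\{v_t\}\;=\;\{v_t\}\cup D_{t+1},\\
\sigma D_t&=&D_{t+1},\\
\pi D_t&=&D_{t+1}\cap\cl\{c_t,c'_t\}\;=\;D_{f(t)}.
\end{array}
\]
The claim about $D_\infty$ follows from Lemma~\ref{lem.ops}(a).
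\end{proof}

\section{Undecidability}\label{sec.undec}

\subsection{Machines and equations}

A \emph{Turing machine} $T$ has finitely many states and symbols, and a set of instructions $(q,a,q',a',e)$ with $e\in\{-1,+1\}$, at most one for each pair $(q,a)$. Such an instruction applies in state $q$ when the head scans $a$. It writes $a'$, moves the head by $e$, and enters state $q'$. The machine halts if no instruction applies. A \emph{configuration} consists of any state, any head position, and any assignment of symbols to the cells of the tape $\mathbb{Z}$. A \emph{computation} may start from any configuration. The machine is \emph{immortal} if it has an infinite computation, and \emph{mortal} otherwise.

\begin{theorem}[Hooper~\cite{Hooper}]\label{thm.hooper}
It is undecidable whether a Turing machine is mortal.
\end{theorem}

The computations of a mortal machine have bounded length. Indeed, the configurations with the head at $0$ form a compact space, and those admitting $n$ steps form closed subsets that decrease with $n$. If all of these were nonempty, their intersection would be nonempty.

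Fix $T$, and choose $m\geq4$ so that its states and symbols can be taken from $\{1,\dots,m-3\}$. Put
\[\tau=\sigma^m,\qquad\lambda_{-1}=\pi,\qquad\lambda_{+1}=\pi\sigma.\]
Each step of a computation will occupy $m$ consecutive positions. The first two point to the next steps at which the head is one cell to the left, and one cell to the right, of its present cell. The lengths of the third and fourth pointers record the state and the scanned symbol.

\begin{definition}\label{def.obey}
Given a space and a set $X$, a closed set $D$ \emph{obeys} the instruction $(q,a,q',a',e)$ if
\[
\begin{array}{lrcl}
\text{P1}\quad&\pi\sigma^2D&=&\sigma^{2+q}D,\\
\text{P2}&\pi\sigma^3D&=&\sigma^{3+a}D,\\
\text{P3}&\pi\sigma^2\tau D&=&\sigma^{2+q'}\tau D,\\
\text{P4}&\lambda_eD&=&\tau D,\\
\text{P5}&\lambda_{-e}D&=&\lambda_{-e}\lambda_{-e}\tau D,\\
\text{P6}&\pi\sigma^3\lambda_{-e}\tau D&=&\sigma^{3+a'}\lambda_{-e}\tau D.
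\end{array}
\]
\end{definition}

Intuitively, P1--P3 name the present state, the present symbol and the next state. P4 says that the head moves in direction $e$. P5 says that to reach the other side it must then come back two cells. P6 says that at its next visit to the present cell it finds $a'$.

\begin{lemma}\label{lem.extract}
In any space, and for any $X$, put $D_t=\sigma^t(\cl X)$. Let $n\geq1$. Suppose that $D_{mn}\neq\emptyset$ and that, for each $i<n$, the set $D_{mi}$ obeys some instruction of $T$. Then $T$ has a computation of $n$ steps.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.ops}(a) and (d), the sets $D_0,\dots,D_{mn}$ are pairwise distinct. Let $D_{mi}$ obey $(q_i,a_i,q'_i,a'_i,e_i)$. Define $h_0=0$ and $h_{i+1}=h_i+e_i$ for $i<n$. We first prove:
\begin{quote}
$(\ast)$ If $i<j\leq n$, $e\in\{-1,+1\}$, and $j$ is the least number above $i$ with $h_j=h_i+e$, then $\lambda_eD_{mi}=D_{mj}$.
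\end{quote}
The proof is by induction on $j-i$. If $e_i=e$, then $j=i+1$, and P4 applies. Otherwise $e_i=-e$, so $h_j=h_{i+1}+2e$. There is then a least $k>i+1$ with $h_k=h_{i+1}+e=h_i$, and $k<j$. Moreover, $j$ is the least number above $k$ with $h_j=h_k+e$. By P5 and two uses of the induction hypothesis,
\[\lambda_eD_{mi}=\lambda_e\lambda_eD_{m(i+1)}=\lambda_eD_{mk}=D_{mj}.\]

Next, consecutive states match. If $i+1<n$, then P3 at $i$ and P1 at $i+1$ give
\[D_{m(i+1)+2+q'_i}=\pi\sigma^2D_{m(i+1)}=D_{m(i+1)+2+q_{i+1}}.\]
Both outer indices are at most $mn$, so $q'_i=q_{i+1}$.

Symbols match as well. Let $i<j<n$, where $j$ is the least number above $i$ with $h_j=h_i$. Then $j$ is the least number above $i+1$ with $h_j=h_{i+1}-e_i$. By $(\ast)$, $\lambda_{-e_i}\tau D_{mi}=D_{mj}$. So P6 at $i$ and P2 at $j$ give
\[D_{mj+3+a'_i}=\pi\sigma^3D_{mj}=D_{mj+3+a_j}.\]
Again both outer indices are at most $mn$, so $a'_i=a_j$.

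Now start $T$ in state $q_0$ with its head at $0$. For each $j<n$ such that $h_j\notin\{h_0,\dots,h_{j-1}\}$, put $a_j$ in cell $h_j$. Fill the other cells arbitrarily. By induction on $j<n$, after $j$ steps the machine is in state $q_j$ at cell $h_j$, and scans $a_j$. For either this is its first visit to the cell, or its last visit, at step $i$, left $a'_i=a_j$ there. Thus it executes all $n$ instructions.
\end{proof}

\begin{lemma}\label{lem.realize}
If $T$ is immortal, then there is a pointer model $\M_f$ in which every $D_{mi}$, $i\in\mathbb{N}$, obeys some instruction of $T$.
\end{lemma}

\begin{proof}
Take an infinite computation, which at step $i$ executes $(q_i,a_i,q'_i,a'_i,e_i)$ at cell $h_i$. Let $r_e(i)$ be the least $j>i$ with $h_j=h_i+e$, or $\infty$ if there is none. Set $r_e(\infty)=m\cdot\infty=\infty$. Define
\[
\begin{array}{ll}
f(mi)=m\,r_{-1}(i),&\qquad f(mi+1)=m\,r_{+1}(i),\\
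f(mi+2)=mi+2+q_i,&\qquad f(mi+3)=mi+3+a_i,
\end{array}
\]
and $f(t)=\infty$ for all other $t$. Then $f(t)>t$ throughout, and Prop.~\ref{prop.pointer} gives $\lambda_eD_{mi}=D_{m\,r_e(i)}$, also for $i=\infty$.

We check that $D_{mi}$ obeys the instruction of step $i$. P1--P3 follow from the definition of $f$ and from $q'_i=q_{i+1}$. P4 holds since $r_{e_i}(i)=i+1$. Put $j=r_{-e_i}(i+1)$, the time of the next visit to cell $h_i$. After step $i$, the head cannot reach $h_i-e_i$ without first returning to $h_i$. Hence $r_{-e_i}(i)=r_{-e_i}(j)$, which is P5. Finally, if $j<\infty$, then $a_j=a'_i$, and P6 follows. If $j=\infty$, both sides of P6 are empty.
\end{proof}

\subsection{The main theorem}

For an instruction $\iota$, let $P(\iota)$ be the set of the six pairs of words $(\alpha,\beta)$ equated in Def.~\ref{def.obey}. Define the $\mathcal{L}(\bullet)$-formulas
\[
\gamma_\iota:=K\bigwedge_{(\alpha,\beta)\in P(\iota)}(\alpha\hK p\lra\beta\hK p),
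\qquad\gamma_T:=\bigvee_{\iota\text{ in }T}\gamma_\iota,
\]
\[O_T:=p\land\tau\hK p\land\gamma_T.\]
The operator $O_T$ is computable from $T$.

\begin{proposition}\label{prop.mortal}
If $T$ is mortal, then for some $n\geq1$ the formula $\neg O_T^np$ is valid on all transitive quasi-filters.
\end{proposition}

\begin{proof}
Suppose that $O_T^np$, with $n\geq1$, is true at a state $w$ of a model on a transitive quasi-filter. We show that $T$ has a computation of $n$ steps. This suffices, as the computations of a mortal machine have bounded length.

Let $X_i$ be the truth set of $O_T^ip$. These sets decrease, so for each $i<n$ we have $w\in X_{i+1}\subseteq\gamma_T(X_i)$. Choose $\iota_i$ with $w\in\gamma_{\iota_i}(X_i)$. By Lemma~\ref{lem.local}(a),
\[U=\bigcap_{i<n}\gamma_{\iota_i}(X_i)\]
is an open set containing $w$. By Lemma~\ref{lem.local}(b), we may pass to the topological space $U$ and replace each $X_i$ by $X_i\cap U$. Then $\gamma_{\iota_i}(X_i)$ is the whole space. So for each $i<n$, with all words computed relative to $X_i$,
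\begin{equation}\label{eq.step}
\cl X_i\text{ obeys }\iota_i\qquad\text{and}\qquad X_{i+1}=X_i\cap\tau(\cl X_i).
\end{equation}

Put $D_t=\sigma^t(\cl X_0)$, computed relative to $X_0$. We claim that for $i\leq n$,
\begin{equation}\label{eq.erode}
X_i=X_0\cap D_{mi}\qquad\text{and}\qquad\cl X_i=D_{mi}.
\end{equation}
This is clear for $i=0$. Assume it for some $i<n$. Then $X_i$ and $X_0$ agree on $D_{mi}$, so by Lemma~\ref{lem.ops}(b) each word has the same value at $D_{mi}$ relative to either set. Hence (\ref{eq.step}) gives $X_{i+1}=X_0\cap D_{m(i+1)}$, and by Lemma~\ref{lem.ops}(c) the closure of this set is $D_{m(i+1)}$. This proves (\ref{eq.erode}).

By the same use of Lemma~\ref{lem.ops}(b), $D_{mi}$ obeys $\iota_i$ relative to $X_0$ for each $i<n$. Also $w\in X_n\subseteq D_{mn}$. So Lemma~\ref{lem.extract} applies.
\end{proof}

\begin{proposition}\label{prop.immortal}
If $T$ is immortal, then the orders of $O_T$ have pairwise distinct truth sets in some pointer model.
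\end{proposition}

\begin{proof}
Take $\M_f$ from Lemma~\ref{lem.realize}, and put $X_i=X_f\cap D_{mi}$. Then $X_0=X_f$ and $\cl X_i=D_{mi}$. By Lemma~\ref{lem.ops}(b), words have the same values at $D_{mi}$ relative to $X_i$ as relative to $X_f$. Thus $\gamma_T(X_i)$ is the whole space, and $O_T(X_i)=X_i\cap D_{m(i+1)}=X_{i+1}$. The sets $X_i$ decrease strictly, since $u_{mi}\in X_i\setminus X_{i+1}$.
\end{proof}

\begin{theorem}\label{thm.main}
Fix a normal logic $\Lambda$ with ${\bf K4}\subseteq\Lambda\subseteq{\bf S4.2}$, or a class of transitive quasi-filters that contains the pointer frames. It is undecidable whether a one-variable operator of $\mathcal{L}(\bullet)$ has a black hole there. It is also undecidable whether it has a finite hierarchy.
\end{theorem}

\begin{proof}
If $T$ is mortal, then by Prop.~\ref{prop.mortal} all sufficiently high orders of $O_T$ are equivalent to $\bot$ on transitive quasi-filters. They are then equivalent to $\bot$ in ${\bf K4}$ too, by its completeness for transitive relational frames. So $O_T$ has a black hole and a finite hierarchy. If $T$ is immortal, then $O_T$ has neither, by Prop.~\ref{prop.immortal} and because pointer frames validate ${\bf S4.2}$. Now apply Thm.~\ref{thm.hooper}.
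\end{proof}

Fine's black hole begins at order two. In general, its starting point admits no effective bound.

\begin{corollary}
There is no computable function $g$ such that every operator $O$ with a black hole in ${\bf S4}$ satisfies ${\bf S4}\vdash O^{g(O)+1}p\lra O^{g(O)}p$.
\end{corollary}

\begin{proof}
Since ${\bf S4}$ is decidable, a total computable $g$ of this kind would decide which operators have a black hole.
\end{proof}

We also obtain that the question behind Kuratowski's $14$-set theorem has no algorithmic solution, even for one operation applied to one set.

\begin{corollary}\label{cor.reals}
Given a unary set operation $O$, written as a term in closure, complement and intersection, it is undecidable whether $\{O^n(X)\mid n\in\mathbb{N}\}$ is finite for every $X\subseteq\mathbb{R}$.
\end{corollary}

\begin{proof}
The operator $O_T$ can be written as such a term. If $T$ is mortal, then all its orbits are finite, by Prop.~\ref{prop.mortal}. If $T$ is immortal, then its orders are pairwise non-equivalent in ${\bf S4}$. By McKinsey and Tarski~\cite{MT} (see~\cite[Sec.~3]{Sherman}), there is a single $X\subseteq\mathbb{R}$ on which any two one-variable formulas that are non-equivalent in ${\bf S4}$ take different values. The orbit of this set is infinite.
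\end{proof}

\subsection{Forms of ignorance}

One might hope to regain decidability by admitting only operators that resemble ignorance. We show that the most obvious requirements do not help.

\begin{definition}
An operator $O$ is a \emph{form of Fitchean ignorance} if
\[{\bf S4}\vdash Op\to\bullet p\qquad\text{and}\qquad{\bf S5}\vdash Op\lra\bullet p.\]
It is a \emph{form of ignorance whether} if
\[{\bf S4}\vdash Op\to\nabla p,\qquad{\bf S4}\vdash Op\lra O\neg p\qquad\text{and}\qquad{\bf S5}\vdash Op\lra\nabla p.\]
\end{definition}

\begin{theorem}\label{thm.forms}
Let $\Lambda$ be a normal logic with ${\bf S4}\subseteq\Lambda\subseteq{\bf S4.2}$. Both problems of Thm.~\ref{thm.main} remain undecidable in $\Lambda$ for forms of Fitchean ignorance, and for forms of ignorance whether.
\end{theorem}

\begin{proof}
We work in topological spaces. Put $\mu p:=K\nabla p$ and $\nu p:=K\hK K\neg p$, and define
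\[
\begin{array}{lll}
Gp&:=&(p\land\mu p)\vee(O_Tp\land\nu p),\\
Hp&:=&\mu p\vee(O_Tp\land\nu p)\vee(O_T\neg p\land\nu\neg p).
\end{array}
\]
By Lemma~\ref{lem.ops}(a) and (d), $O_T(X)$ is nowhere dense and is contained in $X\cap B(\cl X)\subseteq X\setminus\intr X$. So $O_Tp$ implies $\bullet p$, which in ${\bf S4}$ is equivalent to $p\land\nabla p$. It follows that $Gp$ implies $\bullet p$ and $Hp$ implies $\nabla p$. Clearly $Hp$ is equivalent to $H\neg p$. In a relational ${\bf S5}$ frame, the only nowhere dense set is $\emptyset$, and $\mu p$ is equivalent to $\nabla p$. Hence $G$ is a form of Fitchean ignorance, and $H$ is a form of ignorance whether.

Note that $\nu(X)$ is the whole space exactly when $X$ is nowhere dense. For such $X$, both $\mu(X)$ and $\nu(S\setminus X)$ are empty, so $G(X)=H(X)=O_T(X)$. Therefore
\begin{equation}\label{eq.agree}
G^k(X)=H^k(X)=O_T^k(X)\quad\text{for all $k$ and all nowhere dense $X$.}
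\end{equation}
If $T$ is immortal, we apply (\ref{eq.agree}) to the set $X_f$ of Prop.~\ref{prop.immortal}. Neither $G$ nor $H$ then has a finite hierarchy.

Suppose that $T$ is mortal, take $n$ from Prop.~\ref{prop.mortal}, and let $X$ be arbitrary.
\begin{itemize}
\item[-] For $H$: the set $H(X)$ is the union of an open set and a nowhere dense set, so its boundary is nowhere dense. Thus $\mu(H(X))=\emptyset$, and $H^2(X)$ is nowhere dense. By (\ref{eq.agree}), $H^k(X)=\emptyset$ for all $k\geq n+2$.
\item[-] For $G$: let $U=\mu(X)$ and $V=\nu(X)$, both open. Since $Gp$ implies $p$, we have $G^k(X)\subseteq G(X)\subseteq U\cup V$ for $k\geq1$. Now use Lemma~\ref{lem.local}(b). In the subspace $U$, the formula $\mu p$ holds everywhere, so $G$ fixes $X\cap U$. In the subspace $V$, the formula $\nu p$ holds everywhere, so (\ref{eq.agree}) applies to $X\cap V$. Hence $G^k(X)=X\cap U$ for all $k\geq n$.
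\end{itemize}
So both operators have black holes, and Thm.~\ref{thm.hooper} applies.
\end{proof}

\section{Decidability over Linear Frames}\label{sec.linear}

Pointer frames branch. In this section we show that branching is necessary. We use the theorems of Bull~\cite{Bull} and Fine~\cite{Fine1971}: every normal extension of ${\bf S4.3}$ is decidable, and is the logic of its finite rooted relational frames. These frames are total preorders, that is, chains of clusters. We call the cluster seen by all states the \emph{top}.

\begin{definition}
For $b\in\{0,1\}$, let $C(b,k)$ be the model with states $1,\dots,k$, in which $j$ sees $i$ iff $i\leq j$, and the truth value of $p$ is $b$ at $1$ and then alternates. Let $C^+(b,k)$ be obtained by adding two states that see all states, exactly one of which satisfies $p$. The models $C(b,k)$ with $k\geq1$ and $C^+(b,k)$ with $k\geq0$ are called \emph{reduced}.
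\end{definition}

Every model on a finite total preorder has a surjective bounded morphism onto a reduced model. If $p$ takes both values in some cluster, send the highest such cluster, and everything below it, to the two extra states according to the value of $p$. In the remaining part, merge each maximal block of consecutive clusters on which $p$ is constant.

\begin{lemma}\label{lem.deep}
Call a state of a reduced model \emph{$d$-deep} if it sees the state $d+1$. If two $d$-deep states, in reduced models with the same $b$, agree on $p$, then they agree on all formulas of modal depth at most $d$.
\end{lemma}

\begin{proof}
By induction on $d$, the case $d=0$ being trivial. Let $x$ and $y$ be $(d+1)$-deep, and let $x$ see $x'$. We find a state seen by $y$ that agrees with $x'$ up to depth $d$. If $x'$ is one of $1,\dots,d+2$, take the state with the same number; the generated submodels are isomorphic. Otherwise $x'$ is $d$-deep, and we take whichever of $d+1$ and $d+2$ agrees with it on $p$. The converse direction is symmetric.
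\end{proof}

\begin{theorem}\label{thm.linear}
Let $\Lambda$ be a normal extension of ${\bf S4.3}$. It is decidable whether a one-variable operator has a finite hierarchy in $\Lambda$, and whether it has a black hole in $\Lambda$.
\end{theorem}

\begin{proof}
Let $O$ have modal depth $d$. A \emph{step} takes a reduced model, reinterprets $p$ as the truth set of $O$, and reduces the result. The number of states never increases, and we say that the step \emph{shrinks} if it decreases.

Start with any model on a finite total preorder, reduce it, and perform steps. The set $O^t(X)$ is the preimage of the truth set of $p$ after $t$ steps, under the composite bounded morphism. A step that does not shrink leaves the frame unchanged up to isomorphism, and at most four valuations on a given frame yield a copy of a reduced model. So if at most $\ell$ steps shrink, the orbit of $X$ has at most $4(\ell+1)$ members. If all orbits over a class of frames have at most $M$ members, then $O^Mp\lra O^{M+M!}p$ is valid over it. Thus a uniform bound on the number of shrinking steps gives a finite hierarchy.

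Call a reduced model \emph{long} if $k\geq d+2$. For each $b$, compute the following data from $C(b,d+2)$:
\begin{itemize}
\item[-] the value $b'$ of $O$ at state $1$;
\item[-] the function $g_b:\{0,1\}\to\{0,1\}$ which, by Lemma~\ref{lem.deep}, gives the value of $O$ at a $d$-deep state from the value of $p$;
\item[-] the number $r_b$ of those $i\in\{1,\dots,d\}$ for which $O$ has the same value at $i$ and $i+1$.
\end{itemize}
Consider a step from a long model with parameters $(b,k)$. If $g_b$ is constant, the result has at most $d+1$ states. Otherwise $g_b$ is a bijection. The result then has parameters $(b',k-r_b)$, and it has the two extra states iff the original model has them.

Say that $O$ \emph{erodes} if, for some $b$, the sequence $b,b',b'',\dots$ contains no $c$ with $g_c$ constant, and contains some $c$ with $r_c>0$ infinitely often. This condition is decidable.

If $O$ erodes, then the number of shrinking steps starting from $C(b,k)$ tends to infinity with $k$. The size of the model after $t$ steps is the number of maximal blocks of $C(b,k)$ on which $O^tp$ is constant. So the orbits over finite linear orders are of unbounded size.

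Suppose that $O$ does not erode. Every value in $b,b',b'',\dots$ occurs among the first two terms, and every term after the first recurs infinitely often. So, starting from any reduced model, either we reach a model that is not long within two steps, or no step after the first shrinks. A model that is not long has at most $d+3$ states. Hence at most $d+4$ steps shrink, and $O$ has a finite hierarchy in ${\bf S4.3}$.

Now consider $\Lambda$. If the number of clusters in its finite rooted frames is bounded, then so is the number of shrinking steps, and every operator has a finite hierarchy. Otherwise every finite linear order is a bounded morphic image of a frame for $\Lambda$, and $O$ has a finite hierarchy iff it does not erode. This decides the first problem.

If the hierarchy is infinite, there is no black hole. If it is finite, use the decidability of $\Lambda$ to find $n<k$ with $\Lambda\vdash O^np\lra O^kp$. The orders are periodic from $n$ on, so there is a black hole iff $\Lambda\vdash O^{n+1}p\lra O^np$.
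\end{proof}

\section{Updating Neighborhood Models}\label{sec.updating}

Under the intersection semantics~\cite{MaSano}, announcing $\theta$ restricts a model to the truth set $Z$ of $\theta$, with neighborhoods $\{Y\cap Z\mid Y\in N(s)\}$. The formula $[\theta]\phi$ is true at $s$ if either $s\notin Z$, or $\phi$ is true at $s$ in the restricted model. On a topological space, this update is passage to the subspace $Z$.

A formula $\theta$ is successful if $[\theta]\theta$ is valid, and Fan~\cite{Fan2023} exhibits a family of successful formulas in the one-variable part of $\mathcal{L}(\nabla,\bullet)$. Call $\theta$ \emph{boundedly successful} if $[\theta]^n\theta$ is valid for some $n\geq1$. This says that after a fixed number of announcements, repeating $\theta$ changes nothing. Yamada~\cite{Yamada} characterizes such uniform stabilization for relational models. Our construction shows that over ${\bf S4}$ it cannot be decided.

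\begin{theorem}
Over topological models, and also over reflexive transitive relational models, it is undecidable whether a one-variable formula of $\mathcal{L}(\bullet)$ is boundedly successful.
\end{theorem}

\begin{proof}
Let $\theta:=\tau\hK p\land\gamma_T$. Given a topological model in which $p$ is true on $X$, let $Z_0$ be the whole space, and let $Z_{i+1}$ be the truth set of $\theta$ in the subspace $Z_i$.

Suppose that $w\in Z_n$, where $n\geq1$. For each $i<n$, some $\gamma_{\iota_i}$ is true at $w$ in $Z_i$. Its truth set there is $U_i\cap Z_i$ for some open $U_i\subseteq Z_0$. Pass to the subspace $U=\bigcap_{i<n}U_i$. By Lemma~\ref{lem.local}(b), this replaces each $Z_i$ by $Z_i\cap U$, and $\gamma_{\iota_i}$ is now true throughout $Z_i$.

In this subspace put $D_t=\sigma^t(\cl X)$. By induction, for $i<n$ the set $Z_i$ is closed, the truth set of $\hK p$ in it is $D_{mi}$, and $Z_{i+1}=D_{m(i+1)}$. Here Lemma~\ref{lem.ops}(c) gives the value of $\hK p$ for $i\geq1$, and Lemma~\ref{lem.ops}(b) shows that words have the same values at $D_{mi}$ in $Z_i$ as in $Z_0$. For the same reason, $D_{mi}$ obeys $\iota_i$. As $w\in D_{mn}$, Lemma~\ref{lem.extract} yields a computation of $n$ steps. So if $T$ is mortal, then for some $n$ the set $Z_n$ is empty in every model, and $[\theta]^n\theta$ is valid.

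If $T$ is immortal, take the model $\M_f$ of Lemma~\ref{lem.realize}. By Lemma~\ref{lem.ops}(b) and induction, $\gamma_T$ is true throughout each $Z_i$, and $Z_i=D_{mi}$ for $i\geq1$. Hence $[\theta]^n\theta$ fails at $u_{mn}$ for every $n\geq1$. The result follows from Thm.~\ref{thm.hooper}.
\end{proof}

\section{Conclusion and Future Work}\label{sec.conclusion}

We asked which definable notions of ignorance satisfy a version of Fine's theorem. For one-variable operators, the question is undecidable in every normal logic from ${\bf K4}$ to ${\bf S4.2}$ and over transitive quasi-filters, and it is decidable in every normal extension of ${\bf S4.3}$. The same construction gives undecidability for Kuratowski's finiteness question on the real line and for bounded success over ${\bf S4}$.

Two directions remain open. First, our proof uses $(i)$, $(s)$ and $(4)$ to gather the equations from many iterations into a single open set. We do not know what happens when one of these properties is dropped, for instance over monotone frames with $(t)$ and $(4)$. Second, pointer frames use both proper clusters and unbounded width. It would be interesting to know whether the one-variable problem is decidable over finite partial orders, or over preorders of each fixed finite width.

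\end{document}
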